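# Which Feasible Regions Admit Margin Bounds in the Predict-then-Optimize Framework?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Margin bounds for the Smart Predict-then-Optimize (SPO) loss reward a prediction for lying far from every cost vector that has several optimal solutions. El Balghiti, Elmachtoub, Grigas and Tewari proved such bounds for feasible regions with the *strength property*, which they verified for polytopes and strongly convex sets. We determine which regions admit these bounds.

We first show that the strength property is necessary as well as sufficient, and that both it and the bounds are governed by one condition constant. Our main result is an exact formula for this constant, valid for every compact convex set, in terms of curves that run through extreme points. In particular, the constant is at most the largest radius of curvature of such a curve, whichever way the curve bends. It follows that margin bounds hold for all bounded mixed-integer programs with convex quadratic constraints, and for eigenvector problems and quadratic objectives under arbitrary side constraints. They fail for a region with two second-order cone constraints and for the set of $3\times3$ correlation matrices.

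## 1. Introduction

Consider an investor who predicts asset returns and then maximizes predicted return, subject to a budget and a limit on variance. The quality of a prediction is the true return lost by acting on it, which is the SPO loss of Elmachtoub and Grigas (2022). This loss jumps at *degenerate* predictions, those with several optimal portfolios. El Balghiti et al. (2023) therefore define the margin of a prediction as its distance to degeneracy, and bound the out-of-sample loss in terms of the margins observed in-sample.

Their argument needs the feasible region to have the strength property. This says that the objective grows quadratically away from the optimal solution, at a rate proportional to the margin. The property thus converts a qualitative fact, that all nearby costs have unique solutions, into a quantitative stability estimate. They prove it for polytopes and for strongly convex sets by two separate arguments, and note that it fails for $\ell_p$ balls with $2<p<\infty$. The investor's region, which is one of their motivating examples, is in general of neither type. We ask which regions admit margin bounds, and what makes uniqueness imply stability.

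We begin by attaching to each region $S$ a condition constant $\lambda(S)$, the largest product of the margin of a cost and the sensitivity of its optimal solution. Up to the diameter of $S$ and an absolute factor, $\lambda(S)$ is both the inverse strength parameter (Proposition 1) and the best constant in the margin bound (Theorem 1). So no other analysis can extend that bound beyond the strength property.

We then compute $\lambda(S)$ for every compact convex set (Theorem 2). The formula shows that strength can fail only along nearly straight curves of extreme points. Polytopes have the property because they have no curves of extreme points, and strongly convex sets have it because all their curves bend. The proof hangs a chain between the optimal solution and a competitor. If the objective grew too slowly, the chain would trace a nearly straight curve of extreme points.

The resulting criterion passes to subsets and countable unions, which makes it easy to apply. For any compact semialgebraic set of decisions, we find the exact worst value of $\lambda$ over all possible side constraints (Theorem 3). We prove the strength property for every bounded mixed-integer program with convex quadratic constraints. For positive definite constraints, the bound on $\lambda$ does not depend on the linear, integer or cardinality constraints (Theorem 4). Finally, we show that margin bounds fail for second-order cone and semidefinite constraints (Theorem 5).

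### 1.1. Relation to Previous Work

The closest work is El Balghiti et al. (2023), whose definitions we adopt. To our knowledge, later theory has kept to the same two kinds of region. Hu et al. (2022) and Liu et al. (2023) treat polytopes, and Liu and Grigas (2021) treat polytopes and strongly convex level sets. Friedlander (2026) studies the distance to degeneracy of 0/1 polytopes. Yang and Yuan (2026, Proposition 2.2) assume the strength inequality to obtain $1/n$ regret for sample average approximation, and note that it holds for strongly convex sets. Our results supply that assumption for new regions.

Bounding a condition number by the inverse distance to ill-posedness is a classical theme (Demmel 1987, Dontchev et al. 2003). Local uniqueness is known to imply Lipschitz stability for polyhedral problems (Robinson 1981) and for certain regularized problems (Nghia 2024). Proposition 1 is a version, with explicit constants, of the equivalence between tilt stability and uniform quadratic growth (Drusvyatskiy and Lewis 2013). For smooth manifolds, Breiding and Vannieuwenhoven (2021) express the condition number of nearest-point problems through curvature in the direction of the residual. Our Corollary 1 needs no smoothness and no information about the direction of curvature.

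One special case is essentially known. If all extreme points lie on a single sphere, then linear optimization is a nearest-point problem, and the strength property can be deduced from Federer (1959, Theorem 4.8). That reduction is not available for general regions.

Our proof borrows two ideas. The first is that the slope of a convex function is bounded below outside a distinguished set, as in the treatment of identifiable sets by Lewis and Tian (2024). The second is the boundary value problem $\Gamma''\in\partial F(\Gamma)$ studied by Barbu (1972) and Brézis (1972).

## 2. Predict-then-Optimize Framework

Let $S\subset\mathbb R^d$ be compact and convex, with diameter $\Delta=\Delta(S)>0$ and set of extreme points $\operatorname{ext}S$. A nonconvex compact feasible set $X$ is replaced by $S=\operatorname{conv}X$, and then $\operatorname{ext}S\subseteq X$. All norms are Euclidean, and Frobenius for matrices. Let $z(c):=\min_{w\in S}c^Tw$, and let $w^*(c)$ be a fixed minimizer. The SPO loss of a prediction $\hat c$ under the true cost $c$ is
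$$\ell_{\rm SPO}(\hat c,c):=c^Tw^*(\hat c)-z(c).$$
It lies between $0$ and $\omega(c):=\max_{w\in S}c^Tw-z(c)\le\Delta\|c\|$.

Let $\mathcal C^\circ$ be the cone of costs with more than one minimizer. The *distance to degeneracy* $\nu(\hat c):=\operatorname{dist}(\hat c,\mathcal C^\circ)$ is 1-Lipschitz and positively homogeneous. On the open set $\{\nu>0\}$, the map $w^*$ is continuous, equals $\nabla z$, and takes values in $\operatorname{ext}S$. For $\gamma>0$, the *margin SPO loss* is
$$\ell^\gamma(\hat c,c):=\omega(c)-\min\{1,\nu(\hat c)/\gamma\}\,\big(\omega(c)-\ell_{\rm SPO}(\hat c,c)\big)\ \ge\ \ell_{\rm SPO}(\hat c,c).$$

**Definition 1 (Strength Property; El Balghiti et al. 2023).** The region $S$ has the strength property with parameter $\mu>0$ if
$$\hat c^T(w-w^*(\hat c))\ \ge\ \frac{\mu\,\nu(\hat c)}2\,\|w-w^*(\hat c)\|^2\qquad\text{for all }\hat c\in\mathbb R^d,\ w\in S.\tag{1}$$
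We write $\mu(S)$ for the supremum of such $\mu$, with $\mu(S)=0$ if there is none.

Whether the property holds does not depend on the choice of norm.

### 2.1. Other Notation

Given i.i.d. pairs $(x_i,c_i)$, $i\le n$, and a model $f$ in a class $\mathcal H$ of maps into $\mathbb R^d$, put
$$R(f):=\mathbb E\,\ell_{\rm SPO}(f(x),c),\qquad \hat R^\gamma(f):=\frac1n\sum_i\ell^\gamma(f(x_i),c_i),\qquad \mathfrak R^n(\mathcal H):=\mathbb E\sup_{f\in\mathcal H}\frac1n\sum_i\sigma_i^Tf(x_i),$$
where the $\sigma_i$ are independent and uniform on $\{\pm1\}^d$.

The pointwise Lipschitz constant of a map $G$ is $\operatorname{lip}G(a):=\limsup_{b\to a}\|G(b)-G(a)\|/\|b-a\|$. A *path* is a map $\Gamma:[0,1]\to\mathbb R^d$ with Lipschitz derivative. We use two standard facts.

* **(F1)** If $\operatorname{lip}G\le L$ everywhere on a convex set, then $G$ is $L$-Lipschitz there.
* **(F2)** If a function of one variable has a locally Lipschitz derivative, then its first two derivatives vanish almost everywhere on its zero set. Hence a $C^2$ equation that a path satisfies at some times may be differentiated twice at almost all of those times.

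## 3. Margin Bounds and the Condition Constant

In this section we reduce our question to the finiteness of one number.

**Definition 2 (Condition Constant).** Let
$$\lambda(S):=\sup\{\nu(\hat c)\operatorname{lip}w^*(\hat c):\nu(\hat c)>0\}\in[0,\infty],$$
where an empty supremum is $0$.

**Proposition 1.**

(a) *If (1) holds with parameter $\mu$ whenever $\|w-w^*(\hat c)\|\le h_0$, for some fixed $h_0>0$, then $\lambda(S)\le1/\mu$.*

(b) *If $\lambda(S)<r<\infty$, then for all $\hat c$ and all $w\in S$, with $h:=\|w-w^*(\hat c)\|$,*
$$\hat c^T(w-w^*(\hat c))\ \ge\ \frac{\nu(\hat c)\,h^2}{2r+h}.\tag{2}$$

(c) *Consequently, $\lambda(S)\le1/\mu(S)\le\lambda(S)+\Delta/2$.*

The proof is in Appendix A.1. Next, let $\kappa(S)$ be the infimum of all $\kappa\ge0$ with the following property. For every distribution with $\|c\|\le1$, every class $\mathcal H$, and all $\gamma>0$, $n\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
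$$R(f)\ \le\ \hat R^\gamma(f)+\frac\kappa\gamma\,\mathfrak R^n(\mathcal H)+\Delta\sqrt{\frac{\log(1/\delta)}{2n}}\qquad\text{for all }f\in\mathcal H.\tag{3}$$
We say that $S$ *admits margin bounds* if $\kappa(S)<\infty$. Theorem 4 of El Balghiti et al. (2023) gives $\kappa(S)\le2\sqrt2\,(1/\mu(S)+\Delta)$.

**Theorem 1.** *For every $S$,*
$$\lambda(S)\le\kappa(S)\le2\sqrt2\,(\lambda(S)+\Delta).$$
*In particular, $S$ admits margin bounds if and only if it has the strength property.*

The proof is in Appendix A.2. The lower bound uses only finite classes of linear models.

## 4. A Characterization by Curvature

A path has curvature at least $1/r$ when, in every parametrization, its squared speed is at most $r$ times its acceleration. We use this form of the condition to measure how straight a curve inside an arbitrary set can be.

**Definition 3 (Radius of a Set).** For $E\subseteq\mathbb R^d$, let $r(E)\in[0,\infty]$ be the infimum of all $r>0$ such that every path satisfies
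$$\|\Gamma'(t)\|^2\le r\,\|\Gamma''(t)\|\qquad\text{for almost every $t$ with }\Gamma(t)\in E.$$

By (F2), a point has radius $0$. The definition also gives
$$r\Big(\bigcup_{j=1}^\infty E_j\Big)=\sup_j r(E_j).\tag{4}$$
In particular, $r$ is monotone and vanishes on countable sets.

An exact formula must also allow for nearly straight curves that are harmless because they are optimal only for costs with small margin.

**Definition 4 (Critical Radius).** Call $r>0$ *admissible* for $S$ if every path satisfies the following outside a null set of times: for each $\hat c$ with $\nu(\hat c)>0$ and $w^*(\hat c)=\Gamma(t)$,
$$\|\Gamma'(t)\|^2\ \le\ r\,\max\Big\{\|\Gamma''(t)\|,\ \frac{\hat c^T\Gamma''(t)}{\nu(\hat c)}\Big\}.\tag{5}$$
Let $r^*(S)\in[0,\infty]$ be the infimum of the admissible $r$.

With only the second term in the maximum, (5) would be the infinitesimal form of (1). The first term exempts every curve that bends enough, even if it bends in a direction that the cost does not see. Our main result says that this exemption loses nothing.

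**Theorem 2.** *For every compact convex set $S$ with at least two points, $\lambda(S)=r^*(S)$.*

Since $r^*(S)\le r(\operatorname{ext}S)$, we obtain a criterion that mentions neither costs nor degeneracy.

**Corollary 1.** *For every $S$,*
$$\lambda(S)\le r(\operatorname{ext}S),\qquad \frac1{\mu(S)}\le r(\operatorname{ext}S)+\frac\Delta2,\qquad \kappa(S)\le2\sqrt2\,\big(r(\operatorname{ext}S)+\Delta\big).$$

For a polytope, this recovers the parameter $2/\Delta$ of El Balghiti et al. (2023, Theorem 8).

### 4.1. A Potential That Is Steep Away from the Extreme Points

Fix $\hat c$ with $\nu(\hat c)=1$, and translate $S$ so that $w^*(\hat c)=0$. Fix $0<\theta<\theta'<1$ and $A>0$, and define
$$F(x):=\min_{w\in S}\Big\{\hat c^Tw+\theta\|x-w\|+\frac A2\|x-w\|^2\Big\},\qquad m:=\Big(\frac{\lambda(S)}{1-\theta'}+\frac1A\Big)^{-1},$$
with $m=0$ if $\lambda(S)=\infty$. The function $F$ is convex and satisfies
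$$0\le F(x)\le\theta\|x\|+\tfrac A2\|x\|^2\quad(x\in\mathbb R^d),\qquad F(w)\le\hat c^Tw\quad(w\in S).\tag{6}$$

**Lemma 1.** *There is $\delta_0>0$, depending only on $\theta,\theta'$ and $A$, such that the following hold whenever $\|x\|,\|x'\|\le\delta_0$ and $y\in\partial F(x)$.*

(a) *$\|y\|<\theta'$.*

(b) *If $\|y\|\le\theta$, then $x=w^*(\hat c-y)$ and $F(x)=\hat c^Tx$.*

(c) *$F(x')\ge F(x)+y^T(x'-x)+\frac m2\|x'-x\|^2$.*

*Proof.* **Part (a).** For $y\ne0$ and $s>0$, the subgradient inequality and (6) give
$$s\|y\|\le F(x+sy/\|y\|)\le\theta(\|x\|+s)+\tfrac A2(\|x\|+s)^2.$$
Suppose $\|x\|\le1$. Take $s=\sqrt{\|x\|}$, or let $s\to0$ if $x=0$. We obtain $\|y\|\le\theta+(1+2A)\sqrt{\|x\|}$, which is less than $\theta'$ when $\delta_0$ is small.

**Part (b).** Let $\bar w$ attain the minimum defining $F(x)$. A subgradient of an exact infimal convolution is a subgradient of both parts. So $\bar w$ minimizes $(\hat c-y)^Tw$ over $S$, and $y$ is a subgradient of $\theta\|\cdot\|+\frac A2\|\cdot\|^2$ at $x-\bar w$.

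Since $\nu(\hat c-y)\ge1-\|y\|>0$, the first statement gives $\bar w=w^*(\hat c-y)$. The second gives $x-\bar w=(y-\Pi y)/A$, where $\Pi$ is the projection onto the closed ball of radius $\theta$ about the origin. Thus
$$x=G(y):=w^*(\hat c-y)+(y-\Pi y)/A.\tag{7}$$
If $\|y\|\le\theta$, then $x=\bar w$, and (b) follows.

**Part (c).** For $m=0$ this is convexity, so let $m>0$. On the ball $\|y\|<\theta'$, the map $G$ is the gradient of the convex function $-z(\hat c-y)+(\|y\|-\theta)_+^2/(2A)$. It is $(1/m)$-Lipschitz there, by (F1) and because $I-\Pi$ is nonexpansive. Hence, for $y,y'$ in that ball,
$$(y-y')^T(G(y)-G(y'))\ge m\|G(y)-G(y')\|^2.$$
This is the inequality of Baillon and Haddad (1977). To check it on a ball, mollify $G$ and write $G(y)-G(y')=H(y-y')$, where $H$ is an averaged Hessian with $0\preceq H\preceq I/m$.

By (a) and (7), $\partial F$ is therefore $m$-strongly monotone on $\{\|x\|\le\delta_0\}$. Integrating along the segment from $x$ to $x'$ gives (c). ∎

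### 4.2. The Hanging Chain

We now let a chain sag in the potential $F$. Where $F$ is steep, the chain gains height quickly. Where $F$ is not steep, the chain lies on extreme points and is nearly straight, so the second term in (5) applies.

**Lemma 2.** *Let $r$ be admissible for $S$, let $\epsilon\in(0,1)$, and put*
$$g:=\min\Big\{\frac{1-\theta}r,\ m+\frac\theta r\Big\}.$$
*There is $h_0>0$, depending only on $r,\epsilon,\theta,\theta'$ and $A$, such that $\hat c^Tw\ge\frac g2(1-\epsilon)^2\|w\|^2$ for all $w\in S$ with $\|w\|\le h_0$.*

*Proof.* Let $0<h:=\|w\|\le h_0$, and put $v:=(1-\epsilon)h$ and $\Lambda:=v^2/(r\theta)$. Each smallness condition on $h_0$ below involves only the listed parameters.

**Step 1: the chain.** By the direct method, there is a minimizer $\Gamma$ of
$$\int_0^1\Big(\tfrac12\|\Gamma'(t)\|^2+\Lambda F(\Gamma(t))\Big)\,dt$$
among $H^1$ curves with $\Gamma(0)=0$ and $\Gamma(1)=w$. Comparing with the straight segment and using (6),
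$$\int_0^1\|\Gamma'\|^2\le h^2+2\Lambda\big(\theta h+\tfrac A2h^2\big)\le4h^2$$
for small $h_0$. Hence $\|\Gamma(t)\|\le2h$. We take $h_0\le\delta_0/2$, so that Lemma 1 applies along $\Gamma$.

By (6), the convex functional $\Gamma\mapsto\int F(\Gamma)$ is finite and continuous on $L^2$. Its subgradients are the $L^2$ selections of $\partial F(\Gamma(\cdot))$ (Brézis 1973, Proposition 2.16). The optimality condition is therefore
$$\Gamma''(t)=\Lambda y(t),\qquad y(t)\in\partial F(\Gamma(t))\qquad\text{for almost every }t.$$
By Lemma 1(a), $\|\Gamma''\|\le\Lambda$, so $\Gamma$ is a path. The mean of $\Gamma'$ is $w$, so $\|\Gamma'(t)-w\|\le\Lambda$. If $h_0<\epsilon r\theta$, then $\Lambda<\epsilon h$, and
$$\|\Gamma'(t)\|>v\qquad\text{for all }t.\tag{8}$$

**Step 2: the height of the chain.** Let $\phi:=F\circ\Gamma$. For almost every $t$, and all $s$ with $t\pm s\in[0,1]$, Lemma 1(c) gives
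$$\phi(t+s)+\phi(t-s)-2\phi(t)\ \ge\ y(t)^T\big(\Gamma(t+s)+\Gamma(t-s)-2\Gamma(t)\big)+\frac m2\sum_\pm\|\Gamma(t\pm s)-\Gamma(t)\|^2.$$
The right side is at least $-\Lambda s^2$. By continuity, this lower bound holds for every $t$, so $\phi(t)+\Lambda t^2/2$ is convex.

It follows that $\phi$ has a second-order Taylor expansion almost everywhere, and that its distributional second derivative dominates the pointwise one, $\phi''$. Dividing by $s^2$ and letting $s\to0$ yields
$$\phi''\ \ge\ \Lambda\|y\|^2+m\|\Gamma'\|^2\qquad\text{almost everywhere.}\tag{9}$$

**Step 3: two kinds of times.** Let $T:=\{t:\|y(t)\|\le\theta\}$. Almost everywhere outside $T$, (8) and (9) give
$$\phi''\ge\Lambda\theta^2+mv^2=(m+\theta/r)\,v^2.$$

Almost everywhere on $T$, Lemma 1(b) gives $\Gamma(t)=w^*(\hat c-y(t))$ and $\phi(t)=\hat c^T\Gamma(t)$. Two functions that agree on a set have the same second-order expansion at any non-isolated point of the set where both expansions exist. So $\phi''=\hat c^T\Gamma''$ almost everywhere on $T$.

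On $T$ we also have $r\|\Gamma''\|\le r\Lambda\theta=v^2<\|\Gamma'\|^2$. Thus (5), applied to the cost $\hat c-y(t)$, must hold through its second term:
$$(\hat c-y)^T\Gamma''\ \ge\ \nu(\hat c-y)\,\frac{\|\Gamma'\|^2}r\ \ge\ \frac{1-\theta}r\,v^2.$$
Adding $y^T\Gamma''=\Lambda\|y\|^2\ge0$ gives $\phi''\ge(1-\theta)v^2/r$ almost everywhere on $T$.

**Step 4: conclusion.** We have shown that $\phi''\ge gv^2$ almost everywhere, so $\phi(t)-gv^2t^2/2$ is convex. Since $\phi\ge0=\phi(0)$, this function vanishes at $0$ and has a nonnegative right derivative there. It is therefore nonnegative at $1$. By (6), $\hat c^Tw\ge F(w)=\phi(1)\ge gv^2/2$. ∎

### 4.3. Proof of Theorem 2

Write $\lambda=\lambda(S)$, with $1/\infty=0$.

We first show that $r^*(S)\le\lambda$. Let $\lambda<r<\infty$ and let $\Gamma$ be a path. Almost every $t\in\Gamma^{-1}(S)$ is a density point of this set at which $\Gamma'$ is differentiable. For such $t$ there are arbitrarily small $s>0$ with both $\Gamma(t+s)$ and $\Gamma(t-s)$ in $S$.

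Suppose $\Gamma(t)=w^*(\hat c)$ with $\nu(\hat c)>0$. Apply (2) to both points, add, divide by $s^2$, and let $s\to0$. The result is $\hat c^T\Gamma''(t)\ge\nu(\hat c)\|\Gamma'(t)\|^2/r$, so $r$ is admissible.

For the reverse inequality, suppose that some admissible $r$ satisfies $r<\lambda$. Choose $\theta\in(0,1)$ with $(1-\theta)/r>1/\lambda$. As $\theta'\downarrow\theta$ and $A\to\infty$,
$$m+\frac\theta r\ \longrightarrow\ \frac{1-\theta}\lambda+\frac\theta r\ >\ \frac1\lambda.$$
We can therefore choose $\theta'$, $A$ and $\epsilon$ so that $\mu:=(1-\epsilon)^2g>1/\lambda$.

None of these choices, and hence neither $\mu$ nor $h_0$, depends on $\hat c$. By Lemma 2 and homogeneity, (1) holds with parameter $\mu$ whenever $\|w-w^*(\hat c)\|\le h_0$. Proposition 1(a) now gives $\lambda\le1/\mu<\lambda$, a contradiction. ∎

## 5. Applications to Quadratic and Conic Constraints

We now apply Corollary 1 to concrete regions. The margin is not vacuous when $S$ is semialgebraic. In that case $\mathcal C^\circ$ is a semialgebraic null set, so its closure is null and $\nu>0$ almost everywhere.

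### 5.1. Arbitrary Side Constraints

Let $X$ be a compact set of decisions, and let side constraints select an arbitrary compact subset $M\subseteq X$. Let $\bar r(X)$ be the supremum of all *finite* radii of curvature of regular $C^2$ arcs contained in $X$, with $\bar r(X)=0$ if there are none. The next theorem shows that curvature is the only obstruction.

**Theorem 3.** *Let $X$ be compact, with at least two points, and a countable union of $C^2$ submanifolds. For example, $X$ may be any compact semialgebraic set with at least two points. Then, with suprema over compact $M\subseteq X$ having at least two points,*
$$\sup_M\lambda(\operatorname{conv}M)=\bar r(X)$$
*and*
$$\max\Big\{\bar r(X),\frac{\Delta(X)}2\Big\}\ \le\ \sup_M\frac1{\mu(\operatorname{conv}M)}\ \le\ \bar r(X)+\frac{\Delta(X)}2.$$

The proof is in Appendix B.1. In the following examples we bound $r(X)$ directly.

**Example 1 (Constrained Eigenvectors).** Consider minimizing $v^T\hat Cv$ over any closed set of unit vectors, such as the sparse or the nonnegative ones. The objective is linear in $vv^T$, so take $X=\{vv^T:\|v\|=1\}$ in the space of symmetric matrices.

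Differentiate $\Gamma^2=\Gamma$ using (F2), at a time when $\Gamma=vv^T$. The first derivative gives $\Gamma'=vu^T+uv^T$ with $u\perp v$. The second gives $v^T\Gamma''v=-2\|u\|^2$ and $u^T\Gamma''u=2\|u\|^4$. Hence $\|\Gamma''\|\ge2\sqrt2\|u\|^2=\sqrt2\|\Gamma'\|^2$, and $r(X)\le1/\sqrt2$. Under any side constraints, therefore,
$$\operatorname{lip}w^*(\hat C)\le\frac1{\sqrt2\,\nu(\hat C)}.$$
Without side constraints, $\sqrt2\,\nu(\hat C)$ is the gap between the two smallest eigenvalues, and this is the sharp first-order bound of Davis and Kahan (1970). The same constant thus survives all constraints, once the eigenvalue gap is read as a distance to degeneracy.

**Example 2 (Quadratic Objectives).** Suppose we predict all coefficients of a possibly nonconvex quadratic objective over an arbitrary compact subset of the ball $\|\xi\|\le\rho$. Take $X=\{(\xi,\xi\xi^T):\|\xi\|\le\rho\}$.

For a path $\Gamma=(\xi,\Xi)$, (F2) gives the following at almost all times spent in $X$. First, $\|\Gamma'\|^2\le(1+4\rho^2)\|\xi'\|^2$. Second, $2\xi'\xi'^T=\Xi''-\xi''\xi^T-\xi\xi''^T$, which yields $2\|\xi'\|^2\le(1+4\rho^2)^{1/2}\|\Gamma''\|$. Hence $\lambda\le\frac12(1+4\rho^2)^{3/2}$, in every dimension and for every such feasible set.

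### 5.2. Linear, Integer and Quadratic Constraints

**Theorem 4.** *Let $X$ be compact with at least two points, and let $S=\operatorname{conv}X$.*

(a) *Suppose $X$ is built by finitely many unions and intersections from closed halfspaces, integrality constraints $\{w_i\in\mathbb Z\}$, and closed sets $K_1,\dots,K_J$. Then $\lambda(S)\le\max_jr(\partial K_j)$.*

(b) *Suppose $X$ is defined by finitely many convex quadratic inequalities and integrality constraints. Then $\lambda(S)<\infty$, so $S$ has the strength property and admits margin bounds.*

*Proof.* **Part (a).** Let $w\in\operatorname{ext}S$ lie on no $\partial K_j$. Let $L$ be the affine set obtained by intersecting the bounding hyperplanes that contain $w$ and fixing the coordinates of $w$ that are integers. Near $w$ in $L$, membership in each of the building blocks is constant. So $X$ contains a neighborhood of $w$ in $L$, and extremality forces $L=\{w\}$. Only countably many such $L$ exist. The claim follows from (4) and Corollary 1.

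**Part (b).** Fixing the integer variables writes $X$ as a finite union of compact convex sets of the form $Y=\{w:q_j(w)\le0\text{ for all }j\}$, where
$$q_j(w)=\tfrac12w^TQ_jw+b_j^Tw+\beta_j,\qquad Q_j\succeq0.$$
Every extreme point of $S$ is an extreme point of some $Y$. By (4), it suffices to bound the radius of the set $E_I$ of extreme points of $Y$ whose set of active constraints is exactly $I$.

Suppose $w\in E_I$. If a vector $u$ satisfies $Q_ju=0$ and $b_j^Tu=0$ for all $j\in I$, then $w\pm su\in Y$ for small $s$, so $u=0$. Hence there is $\tau>0$ with
$$\sum_{j\in I}\big(u^TQ_ju+(b_j^Tu)^2\big)\ge\tau\|u\|^2\qquad\text{for all }u.\tag{10}$$
For a path $\Gamma$ and $j\in I$, (F2) gives, at almost all times spent in $E_I$,
$$b_j^T\Gamma'=-\Gamma^TQ_j\Gamma',\qquad \Gamma'^TQ_j\Gamma'=-\nabla q_j(\Gamma)^T\Gamma''.$$
By Cauchy–Schwarz, $(b_j^T\Gamma')^2\le(\Gamma^TQ_j\Gamma)(\Gamma'^TQ_j\Gamma')$. Substituting into (10),
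$$\tau\|\Gamma'\|^2\le\sum_{j\in I}\big(1+\Gamma^TQ_j\Gamma\big)\,\|\nabla q_j(\Gamma)\|\,\|\Gamma''\|.$$
The coefficient of $\|\Gamma''\|$ is bounded on the compact set $Y$, so $r(E_I)<\infty$. ∎

**Remark 1 (Strongly Convex Constraints).** If $K$ is closed and $\alpha$-strongly convex, then each unit outer normal $e$ at $x\in\partial K$ satisfies $e^T(w-x)\le-\frac\alpha2\|w-x\|^2$ for all $w\in K$ (Vial 1983; El Balghiti et al. 2023, Proposition 1). The density argument of Section 4.3 then gives $r(\partial K)\le1/\alpha$.

So any combination as in Theorem 4(a) of $\alpha$-strongly convex sets, their boundaries and the closures of their complements has $1/\mu\le1/\alpha+\Delta/2$. The number of constraints does not appear.

**Example 3 (Portfolio Optimization).** Let $X$ consist of the points of the unit simplex with $w^T\Sigma w\le\sigma^2$, subject to any further linear, cardinality or minimum-holding constraints. Suppose $\Sigma\succ0$. On the boundary of the ellipsoid, (F2) gives $\Gamma'^T\Sigma\Gamma'=-(\Sigma\Gamma)^T\Gamma''$, and $\|\Sigma\Gamma\|\le\sigma\|\Sigma\|_{\rm op}^{1/2}$. Theorem 4(a) therefore yields
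$$\frac1{\mu(\operatorname{conv}X)}\ \le\ \sigma\,\|\Sigma\|_{\rm op}^{1/2}\,\|\Sigma^{-1}\|_{\rm op}+\frac1{\sqrt2}.$$
If $\Sigma$ is singular, Theorem 4(b) still gives the strength property, after the cardinality and minimum-holding constraints are written as a finite union. Its proof applies unchanged to such unions.

### 5.3. Conic Constraints

Theorem 4(b) does not extend to the next classes of convex constraints.

**Theorem 5.** *Neither of the following regions has the strength property, and neither admits margin bounds.*

(a) *The second-order cone region*
$$\big\{(x,y,u,v):\ y^2\le u(1-x),\ \ y^2\le v(1+x),\ \ |x|\le\tfrac12,\ \ |y|\le1,\ \ u,v\le2\big\}.$$

(b) *The set of $3\times3$ correlation matrices $W$, in the coordinates $(W_{12},W_{13},W_{23})$.*

The proof is in Appendix B.2. In both cases, costs with margin at least $\epsilon$ have sensitivity of order at least $\epsilon^{-2}$.

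The region in (b) is an affine slice of $\{W\succeq0:\operatorname{tr}W=3\}$, which has the strength property by Example 1. Thus arbitrary constraints preserve the property when imposed on the rank-one matrices, whereas linear constraints can destroy it when imposed on their convex hull.

## 6. Conclusions and Future Directions

Margin bounds based on the distance to degeneracy hold exactly when the strength property does. The best constant is determined, up to the diameter and an absolute factor, by the nearly straight curves of extreme points. This extends the margin theory to mixed-integer convex quadratic constraints and to several nonconvex problems, and shows that it does not cover all second-order cone programs.

We have not addressed how to compute $\nu$ for the new regions. Any certified lower bound on $\nu$ can be used in (3), because the margin loss is nonincreasing in $\nu$, and efficient lower bounds would be valuable. It is also open whether Theorem 2 has an exact analogue in non-Euclidean norms, and which weaker margin bounds hold for general semidefinite regions.

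## References

Baillon JB, Haddad G (1977) Quelques propriétés des opérateurs angle-bornés et n-cycliquement monotones. *Israel J. Math.* 26.

Barbu V (1972) A class of boundary problems for second order abstract differential equations. *J. Fac. Sci. Univ. Tokyo* 19.

Bartlett PL, Mendelson S (2002) Rademacher and Gaussian complexities: Risk bounds and structural results. *J. Mach. Learn. Res.* 3.

Breiding P, Vannieuwenhoven N (2021) The condition number of Riemannian approximation problems. *SIAM J. Optim.* 31.

Brézis H (1972) Équations d'évolution du second ordre associées à des opérateurs monotones. *Israel J. Math.* 12.

Brézis H (1973) *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert.* North-Holland.

Davis C, Kahan WM (1970) The rotation of eigenvectors by a perturbation. III. *SIAM J. Numer. Anal.* 7.

Demmel JW (1987) On condition numbers and the distance to the nearest ill-posed problem. *Numer. Math.* 51.

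Dontchev AL, Lewis AS, Rockafellar RT (2003) The radius of metric regularity. *Trans. Amer. Math. Soc.* 355.

Drusvyatskiy D, Lewis AS (2013) Tilt stability, uniform quadratic growth, and strong metric regularity of the subdifferential. *SIAM J. Optim.* 23.

El Balghiti O, Elmachtoub AN, Grigas P, Tewari A (2023) Generalization bounds in the predict-then-optimize framework. *Math. Oper. Res.* 48. arXiv:1905.11488.

Elmachtoub AN, Grigas P (2022) Smart "predict, then optimize". *Management Sci.* 68.

Federer H (1959) Curvature measures. *Trans. Amer. Math. Soc.* 93.

Friedlander MP (2026) Smoothed analysis of stability radii over 0/1 polytopes. arXiv:2611.01584.

Hu Y, Kallus N, Mao X (2022) Fast rates for contextual linear optimization. *Management Sci.* 68.

Lewis AS, Tian T (2024) Identifiability, the KL property in metric spaces, and subgradient curves. *Found. Comput. Math.*

Liu H, Grigas P (2021) Risk bounds and calibration for a smart predict-then-optimize method. arXiv:2108.08887.

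Liu M, Grigas P, Liu H, Shen ZJM (2023) Active learning for contextual linear optimization: A margin-based approach. arXiv:2305.06584.

Maurer A (2016) A vector-contraction inequality for Rademacher complexities. *Algorithmic Learning Theory.*

Nghia TTA (2024) Geometric characterizations of Lipschitz stability for convex optimization problems. arXiv:2402.05215.

Robinson SM (1981) Some continuity properties of polyhedral multifunctions. *Math. Programming Stud.* 14.

Vial JP (1983) Strong and weak convexity of sets and functions. *Math. Oper. Res.* 8.

Yang H, Yuan M (2026) Geometry, local minimax risk, and the limits of sample average approximation in linear stochastic optimization. arXiv:2611.25007.

## Appendix A. Proofs for Section 3

### A.1. Proof of Proposition 1

**Part (a).** We follow the proof of Theorem 3(a) of El Balghiti et al. (2023). Let $\nu(\hat c)>0$. For $c'$ near $\hat c$, continuity gives $h:=\|w^*(c')-w^*(\hat c)\|\le h_0$. Adding (1) for the two costs,
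$$\tfrac\mu2\big(\nu(\hat c)+\nu(c')\big)h^2\le(\hat c-c')^T\big(w^*(c')-w^*(\hat c)\big)\le\|\hat c-c'\|\,h.$$
Letting $c'\to\hat c$ gives $\nu(\hat c)\operatorname{lip}w^*(\hat c)\le1/\mu$.

**Part (b).** We may assume that $\nu:=\nu(\hat c)>0$ and $h>0$. Put $u:=(w-w^*(\hat c))/h$ and $c_t:=\hat c-tu$ for $0\le t<\nu$. Since $\nu(c_t)\ge\nu-t$, the map $t\mapsto w^*(c_t)$ is locally Lipschitz, with speed at most $r/(\nu-t)$. Therefore
$$u^T\big(w^*(c_t)-w^*(\hat c)\big)\le r\log\frac\nu{\nu-t}.$$
Combining this with $c_t^Tw\ge z(c_t)=z(\hat c)-\int_0^tu^Tw^*(c_s)\,ds$ gives
$$\hat c^T(w-w^*(\hat c))\ge\int_0^t\Big(h-r\log\frac\nu{\nu-s}\Big)\,ds.$$
At $t=\nu(1-e^{-h/r})$, the integral equals $\nu r\,(a-1+e^{-a})$, where $a=h/r$. The inequality $\tanh(a/2)\le a/2$ is equivalent to $a-1+e^{-a}\ge a^2/(2+a)$, and (2) follows.

**Part (c).** The first inequality follows from (a). For the second, use $h\le\Delta$ in (2) and let $r\downarrow\lambda(S)$. ∎

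### A.2. Proof of Theorem 1

**Upper bound.** Assume $\lambda(S)<\infty$ and fix $\|c\|\le1$. Write $\ell^\gamma(\cdot,c)=\omega(c)-ab$, where $a:=\min\{1,\nu/\gamma\}$ and $b:=\omega(c)-\ell_{\rm SPO}(\cdot,c)\in[0,\Delta]$. We have
$$|a(c')b(c')-a(\hat c)b(\hat c)|\le\Delta\,|a(c')-a(\hat c)|+a(\hat c)\,|b(c')-b(\hat c)|.$$
The last term vanishes if $\nu(\hat c)=0$. Otherwise $a(\hat c)\operatorname{lip}b(\hat c)\le\lambda(S)/\gamma$. By (F1), $\ell^\gamma(\cdot,c)$ is $L$-Lipschitz with $L=(\lambda(S)+\Delta)/\gamma$.

For an $L$-Lipschitz loss with values in $[0,\Delta]$, the bound of Bartlett and Mendelson (2002) and the contraction inequality of Maurer (2016) give the following. With probability at least $1-\delta$, uniformly over $\mathcal H$, the expected loss exceeds the empirical loss by at most
$$2\sqrt2\,L\,\mathfrak R^n(\mathcal H)+\Delta\sqrt{\log(1/\delta)/(2n)}.$$
Since $\ell_{\rm SPO}\le\ell^\gamma$, this proves (3) with $\kappa=2\sqrt2(\lambda(S)+\Delta)$.

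**Lower bound.** Suppose (3) always holds with constant $\kappa$. Take $\hat c_0,\hat c_1$ with $\nu(\hat c_j)>\gamma$, put $w_j:=w^*(\hat c_j)$, and suppose $h:=\|w_1-w_0\|>0$.

Let $x$ be uniform on the standard basis of $\mathbb R^{2n^2}$. Independently, let $c=\pm(w_1-w_0)/h$ with a fair sign. Let $\mathcal H$ consist of the linear maps whose matrices have every column in $\{\hat c_0,\hat c_1\}$. Each prediction is $\frac12(\hat c_0+\hat c_1)\pm\frac12(\hat c_1-\hat c_0)$, so
$$\mathfrak R^n(\mathcal H)\le\tfrac12\,\mathbb E\,|\sigma_1^T(\hat c_1-\hat c_0)|\le\tfrac12\|\hat c_1-\hat c_0\|.$$

Put $\zeta(c):=c^T(w_0+w_1)/2-z(c)\in[0,\Delta]$. Because $c$ has mean zero and is independent of $x$, every $f\in\mathcal H$ has $R(f)=\mathbb E\zeta(c)$. Each of the following events has probability at least $3/4$:

* the features $x_1,\dots,x_n$ are distinct;
* $\frac1n\sum_i\zeta(c_i)\le\mathbb E\zeta(c)+\Delta/\sqrt n$, by Chebyshev's inequality;
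* (3) holds with $\delta=1/4$.

Hence all three hold for some sample. For that sample, some $f\in\mathcal H$ selects the better of $w_0$ and $w_1$ at every $x_i$. All its margins exceed $\gamma$, so $\hat R^\gamma(f)=\frac1n\sum_i\zeta(c_i)-h/2$. Then (3) gives
$$\frac h2\le\frac\kappa{2\gamma}\|\hat c_1-\hat c_0\|+\frac{2\Delta}{\sqrt n}.$$
Letting $n\to\infty$ shows that $w^*$ is $(\kappa/\gamma)$-Lipschitz on the open set $\{\nu>\gamma\}$. Letting $\gamma\uparrow\nu(\hat c)$ gives $\nu(\hat c)\operatorname{lip}w^*(\hat c)\le\kappa$. The final claim of the theorem follows from Proposition 1(c). ∎

## Appendix B. Proofs for Section 5

### B.1. Proof of Theorem 3

**Upper bound on $\lambda$.** Fix $M$ and a finite $r>\bar r(X)$, and write $X$ as a countable union of connected $C^2$ submanifolds $N$. By (4) and Corollary 1, it suffices to show that $r(N\cap\operatorname{ext}\operatorname{conv}M)\le r$ for each $N$. This is clear if $N$ is a point.

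Otherwise, let $\mathrm{II}$ be the second fundamental form of $N$. Take a unit tangent vector $v$ at a point of $N$, and a tangent vector $b\perp v$ at the same point. Write $N$ locally as a graph over its tangent space, and lift the parabola $sv+s^2b/2$. This gives an arc in $N$ with curvature vector $\mathrm{II}(v,v)+b$. The norm of that vector therefore never lies in $(0,1/r)$.

Suppose $\mathrm{II}(v,v)$ never vanishes for unit $v$. Then $\|\mathrm{II}(v,v)\|\ge\|v\|^2/r$ for all tangent vectors $v$. Apply (F2) to local defining equations of $N$. At almost all times that a path spends in $N$, the vector $\Gamma'$ is tangent and the normal component of $\Gamma''$ is $\mathrm{II}(\Gamma',\Gamma')$. Hence $r(N)\le r$.

Suppose instead that $\mathrm{II}(v,v)=0$ for some unit $v$. A small $b\ne0$ would give a forbidden curvature, so $\dim N=1$. The curvature of $N$ is continuous and avoids $(0,1/r)$, so it vanishes identically. Then $N$ lies in a line, which contains at most two extreme points.

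**Lower bound on $\lambda$.** Let $\Gamma$ be a unit-speed $C^2$ arc in $X$ with $\Gamma''(0)=ke$, where $k>0$ and $\|e\|=1$. Fix $\eta\in(0,1)$. Choose a compact interval $I$ around $0$ on which $\|\Gamma''(s)-ke\|\le\eta k/2$, and put $M:=\Gamma(I)$.

If $\|c'-e\|\le1-\eta$, then $c'^Te\ge\eta$ and $\|c'\|<2$, so $c'^T\Gamma''>0$ on $I$. Thus $c'^T\Gamma(s)$ is strictly convex, and $c'$ has a unique minimizer over $\operatorname{conv}M$. Hence $\nu(e)\ge1-\eta$. Also $w^*(e)=\Gamma(0)$, because $e^T\Gamma'(0)=0$.

Now $e^T(\Gamma(s)-\Gamma(0))=ks^2/2+o(s^2)$. Applying (2) with $w=\Gamma(s)$ and letting $s\to0$ gives $\lambda(\operatorname{conv}M)\ge(1-\eta)/k$. Taking the supremum over $\eta$ and over arcs proves the first claim.

The bounds on $1/\mu$ follow from Proposition 1(c) and one further choice of $M$. If $M$ consists of two points at distance $\Delta(X)$, then (1), with $\hat c$ parallel to their difference, forces $\mu\le2/\Delta(X)$. ∎

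### B.2. Proof of Theorem 5

By Proposition 1 and Theorem 1, it suffices to show that $\lambda=\infty$. Let $0<\epsilon\le1/2$.

**Part (a).** Consider a cost $(a,b,p,q)$ with $b\ne0$ and $p,q>0$. Both cone constraints are tight at an optimum, so the problem is to minimize the convex function
$$ax+by+\frac{py^2}{1-x}+\frac{qy^2}{1+x}$$
over $|x|\le\frac12$ and $|y|\le1$. Every minimizer has $y\ne0$, because $b\ne0$. At such a point the Hessian is a positive combination of the outer squares of the independent vectors $(y/(1-x),1)$ and $(-y/(1+x),1)$. It is therefore positive definite, and the minimizer is unique. Hence $\nu(0,-\epsilon,1,1)\ge\epsilon$.

For the cost $(a,-\epsilon,1,1)$, minimizing over $y$ leaves $ax-\epsilon^2(1-x^2)/8$. The optimal $x$ is thus $-4a/\epsilon^2$ when $|a|$ is small. Therefore $\lambda\ge4/\epsilon$.

**Part (b).** We first show that $\mathcal C^\circ$ lies in the coordinate axes. Suppose $\hat c\ne0$ has two minimizers, with midpoint $W$ and difference $D\ne0$. The matrix $W$ is on the boundary, so it is singular. Its rank is two, since otherwise both minimizers would be multiples of $W$ with unit diagonal.

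Let $k$ span the kernel of $W$. It is not a coordinate vector, because $W$ has unit diagonal. The boundary is therefore smooth at $W$, and $\hat c$ is parallel to its normal $(k_1k_2,k_1k_3,k_2k_3)$.

Both minimizers annihilate $k$, so $Dk=0$. As a linear system in $(D_{12},D_{13},D_{23})$, this has determinant $-2k_1k_2k_3$. Hence some $k_i$ is zero, and $\hat c$ lies on an axis.

Now take $k=(1,1+s\epsilon,\epsilon)$ with $|s|\le1/2$. These numbers are the side lengths of a triangle, so there are unit vectors $v_i$ with $\sum_ik_iv_i=0$. Their Gram matrix $W$ has $k^TWk=0$. It therefore minimizes the cost $(k_1k_2,k_1k_3,k_2k_3)$, which is a positive multiple of
$$\hat c_s:=\Big(1,\ \frac\epsilon{1+s\epsilon},\ \epsilon\Big).$$
The law of cosines gives $W_{13}=s+\epsilon(s^2-1)/2$. At $s=0$, the solution thus moves with speed at least $1$, while $\hat c_s$ moves with speed $\epsilon^2$. Since $\nu(\hat c_0)\ge\epsilon$, we conclude that $\lambda\ge1/\epsilon$.

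Letting $\epsilon\to0$ completes both parts. ∎
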